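# On the Supporting Prices of Production Sets in Dual Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex, weak\* closed economies in a dual Banach space, with finitely many agents, locally nonsatiated preferences, bounded attainable sets, and an aggregate production set with a norm-interior point. If the polar of the production set in the predual has the Radon–Nikodým property, then for a residual set of endowments *every* Pareto optimal allocation is supported by a price in the predual. For a production cone, this property is also necessary if the conclusion is to hold whoever the consumers are, and weak compactness of the polar is necessary and sufficient for it to hold at all endowments. The three counterexamples of Khan and Peck fall into three different classes.

## 1. Introduction

Debreu's [7] version of the second welfare theorem asks for an interior point in the aggregate production set. The topology in which this interior is taken determines the prices one obtains. Suppose the commodity space $X$ is the dual of a Banach space $P$, as with bounded sequences or measures. The economically meaningful prices are then those in $P$, whereas a norm-interior point only yields a price in $X^*$. Bewley [3] bridges this gap in $L^\infty$ by assuming Mackey continuous preferences and an "exclusion" property of production. Without such assumptions, prices may have a purely finitely additive part, or "bubble"; see Araujo–Novinski–Páscoa [2].

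Khan–Peck [15] showed that bounded marginal rates of substitution, in the sense of Khan–Vohra [16], give a weak\* closed convex production set with free disposal a norm-interior point. They asked whether it must also have a weak\* interior point, which would put supporting prices in $P$, and gave three counterexamples. This leaves the economic question unanswered. Can the optima of an economy with such a technology be decentralized by prices in $P$?

We answer this question for convex, weak\* closed economies with locally nonsatiated preferences and bounded attainable sets. Let $D\subset P$ be the polar of the aggregate production set about a norm-interior point. Our main result is that if $D$ has the Radon–Nikodým property (RNP), then outside a first category set of endowments the whole Pareto frontier is supported by prices in $P$. Generically, the price spaces $P$ and $X^*$ also give the same quasi-equilibrium allocations. In $\ell^\infty$ with free disposal, generically no supporting price has a bubble at all.

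Under constant returns to scale we obtain a complete classification:

- If $D$ is weakly compact, decentralization in $P$ never fails.
- If $D$ has the RNP but is not weakly compact, it can fail, but only on a first category set of endowments.
- If $D$ lacks the RNP, it can fail on a residual subset of a nonempty open set of endowments.

The three sets of Khan–Peck belong, in order, to these three classes. Some interiority is needed for generic results of this kind even in Hilbert space; see Araujo–Monteiro [1].

For one consumer, the main result is essentially the variational principle of Stegall [19], or Collier's [6] differentiability theorem. The converse statements rest on results of James [13] and Bourgain [4]. The difficulty lies in having several consumers. There is then a continuum of optima, each utility vector has its own exceptional set of endowments, and one must avoid all these sets at once. It does not suffice to support most optima, since the equilibria may be among the rest. The parametric variational principles of Georgiev [10] and Deville–Procházka [8] do not apply, because their perturbation varies with the parameter, whereas an economy has only one endowment.

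We therefore prove a simultaneous principle in which a single perturbation serves a whole compact family of convex problems. One ingredient is borrowed from Ghoussoub–Maurey [11, 12], who describe separable sets with the RNP by means of weak\* compact convex sets lying at a positive distance from them. Our argument needs no separability.

Section 2 proves the simultaneous principle, Section 3 applies it to economies, and Section 4 returns to the examples of [15].

## 2. The Basic Result

Let $P$ be a real Banach space, let $X=P^*$, and regard $P$ as a subspace of $X^*$. The value of $\pi\in X^*$ at $x\in X$ is $\pi(x)$. The weak\* topologies are $\sigma(X,P)$ on $X$ and $\sigma(X^*,X)$ on $X^*$. Unqualified topological terms refer to the norm. A set is *residual* if its complement is of the first category.

A closed bounded convex set has the RNP if each of its nonempty closed convex subsets has slices of arbitrarily small diameter. It suffices to test separable subsets. Weakly compact convex sets have the RNP, as do closed bounded convex subsets of separable dual spaces; see [5]. We use two known theorems.

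*Stegall's principle* ([19]; [17, Chapter 5]). If $D\subset P$ is nonempty and has the RNP, and $g:D\to\mathbb R$ is lower semicontinuous and bounded below, then there are $z\in X$ of arbitrarily small norm for which $g(p)-p(z)$ has a strong minimum on $D$. That is, every minimizing sequence converges to the minimizer.

*The Banach–Mazur theorem* [14, Theorem 8.33]. Two players alternately choose nonempty open sets $V_1\supset W_1\supset V_2\supset\cdots$ in a topological space. If the second player has a strategy ensuring $\bigcap W_\nu\subset T$, then $T$ is residual.

Let $D\subset P$ be nonempty, closed and convex, with norms bounded by $R>0$. Let $K$ be its weak\* closure in $X^*$. We consider correspondences $\Pi$ from $X$ to $K$, possibly with empty values, that satisfy the following weak form of monotonicity.

**(M)** For every $w\in X$ and $\delta>0$ there is a nonempty finite $F\subset D$ such that
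$$\min_{q\in F}\,(\pi-q)(w'-w)\le\delta\qquad\text{whenever }\|w'-w\|\le1\text{ and }\pi\in\Pi(w').$$

For $\omega=(\omega_1,\dots,\omega_N)\in X^N$, write $\bar\omega=\sum\omega_i$.

**Theorem 1.** *Let $D$ have the RNP and let $\Pi$ satisfy (M). Let $\Psi$ be a countable family of proper, convex, weak\* lower semicontinuous functions on $X^*$. Then for all $\omega$ in a residual subset of $\Omega=X^N$, and for every $\pi\in\Pi(\bar\omega)$, there is $p\in D$ such that*
$$p(\omega_i)=\pi(\omega_i)\quad(i=1,\dots,N),\qquad \psi(p)\le\psi(\pi)\quad(\psi\in\Psi).$$
*If $P$ is a Banach lattice with order continuous norm and $D\subset P_+$, the same is true with $\Omega=X_+^N$.*

We prepare the proof with two claims. The first uses only (M), and the second only the RNP.

**Claim 1.** Let $L\subset K$ be convex, weak\* compact and at a positive distance from $D$. Every nonempty open $V\subset\Omega$ contains a nonempty open $W$ such that the weak\* closure of $\bigcup_{\omega\in W}\Pi(\bar\omega)$ is disjoint from $L$.

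*Proof.* We may assume $L\ne\emptyset$. For $\pi\in K$ and $p\in P$, the Hahn–Banach theorem gives $\operatorname{dist}(p,D)\le\|p-\pi\|$, and so $\operatorname{dist}(\pi,D)\le2\|p-\pi\|$. Hence $\operatorname{dist}(L,P)>3\kappa$ for some $\kappa>0$.

Pick $\omega\in V$ and $t\in(0,1/2)$ such that every point of $\Omega$ within distance $t$ of $\omega$ lies in $V$. Let $F$ be given by (M) for $w=\bar\omega$ and $\delta=t\kappa$. Separating the weak\* compact convex set $L-\operatorname{co}F$ from the ball of radius $3\kappa$, we obtain $h\in X$ with $\|h\|\le1$ and
$$\pi(h)\ge\max_{q\in F}q(h)+3\kappa\qquad(\pi\in L).\tag{1}$$

In the lattice case we can take $h\ge0$. Indeed, let $\bar q$ be the sum of the elements of $F$. By order continuity, the interval $[0,\bar q]$ is weakly compact in $P$. Using it in place of $\operatorname{co}F$ gives $\pi(h)\ge\bar q(h^+)+3\kappa$ on $L$. Since the elements of $L$ are positive, $h^+$ satisfies (1).

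Thus in either case $\omega+(th,0,\dots,0)\in V$. Choose $\rho\in(0,1/2)$ with $2R\rho\le t\kappa$, and let
$$W=\{\omega'\in V:\ \|\bar\omega'-\bar\omega-th\|<\rho\}.$$
If $\omega'\in W$ and $\pi\in\Pi(\bar\omega')$, then (M) gives $q\in F$ with $t(\pi-q)(h)\le\delta+2R\rho\le2t\kappa$. Hence $\pi(h)\le\max_Fq(h)+2\kappa$. This inequality passes to the weak\* closure and is incompatible with (1). ∥

For a set $H=\{\pi\in X^*:\pi(z)>t\}$ with $z\in X$, write $\bar H=\{\pi:\pi(z)\ge t\}$.

**Claim 2.** For every positive integer $k$, there is a cover of $K$ by sets $H_{k\beta}$ of this form, indexed by the ordinals $\beta<\lambda_k$, together with points $p_{k\beta}\in D$, such that for every $\beta$ and every $z\in X$ with $\|z\|\le1$, the set
$$L(k,\beta,z)=\{\pi\in K\cap\bar H_{k\beta}:\ (\pi-p_{k\beta})(z)\ge2/k\}\setminus\bigcup_{\gamma<\beta}H_{k\gamma}$$
is empty or at a positive distance from $D$.

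*Proof.* We proceed by transfinite recursion. Suppose the weak\* compact set $K_\beta=K\setminus\bigcup_{\gamma<\beta}H_{k\gamma}$ is nonempty, and let $g(p)=\operatorname{dist}(p,K_\beta)$. By Stegall's principle there is $a\in X$, $\|a\|\le1$, such that $g(p)-p(a)$ has a strong minimum on $D$. Let $p_{k\beta}$ be the minimizer and $\mu$ the minimum value. Choose $\eta\in(0,1/k)$ such that, for $p\in D$,
$$g(p)-p(a)\le\mu+3\eta\quad\text{implies}\quad\|p-p_{k\beta}\|\le1/k.$$
Let $s=\max_{\pi\in K_\beta}\pi(a)$. Since $p(a)\le s+g(p)$ for all $p$, we have $\mu\ge-s$. Put $H_{k\beta}=\{\pi:\pi(a)>s-\eta\}$.

Suppose $\pi\in L(k,\beta,z)$, $p\in D$ and $\|\pi-p\|\le\eta$. Then $g(p)\le\eta$ and $p(a)\ge s-2\eta$, so that $g(p)-p(a)\le\mu+3\eta$. It follows that $\|\pi-p_{k\beta}\|<2/k$, a contradiction.

Each step removes at least one point from $K_\beta$, so the recursion ends with a cover of $K$. ∥

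*Proof of Theorem 1.* Fix the covers of Claim 2. We describe a strategy for the second player in the Banach–Mazur game on $\Omega$. He keeps two countable lists, which grow during the play: a list $I$ of indices $(k,\beta)$ and a list $Z_0$ of vectors of $X$. Call $p_{k\beta}$ *listed* if $(k,\beta)\in I$. Initially $I$ contains, for every $k$, the indices of finitely many sets $H_{k\beta}$ that cover $K$.

Each $\psi\in\Psi$ is the supremum of its minorants of the form $\pi\mapsto\pi(z)+t$, where $z\in X$. For a positive integer $r$, let $\psi_r$ be the supremum of those with $\|z\|\le r$. We consider only $r$ large enough for such minorants to exist. Then $\psi_r$ is finite and $r$-Lipschitz.

At the start, and after each of his moves, the player enlarges $Z_0$ to a countable vector space over the rationals containing:

(a) the coordinates of some point of the set he has just played, if any;

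(b) for any two listed points $q,q'$, a sequence in the unit ball of $X$ along which $q-q'$ tends to $\|q-q'\|$;

(c) for every listed $q$, every $\psi$ and every $r$, the vectors $z$ of a sequence of minorants with $\|z\|\le r$ whose values at $q$ tend to $\psi_r(q)$.

A *task* is a triple $(k,\beta,z)$ with $(k,\beta)\in I$, $z\in Z_0$ and $\|z\|\le1$. Only countably many tasks arise at each stage. He can therefore schedule them, one per move, so that every task that ever arises is carried out.

To carry out $(k,\beta,z)$ at move $\nu$, he applies Claim 1 to $V_\nu$ and the weak\* compact convex set $L(k,\beta,z)$. He plays the resulting set $W_\nu$, shrunk to diameter less than $1/\nu$. Let $E$ be the weak\* closure of $\bigcup_{\omega\in W_\nu}\Pi(\bar\omega)$. Since $E$ misses $L(k,\beta,z)$, the weak\* compact set
$$\{\pi\in E\cap\bar H_{k\beta}:\ (\pi-p_{k\beta})(z)\ge2/k\}\tag{2}$$
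is covered by the sets $H_{k\gamma}$ with $\gamma<\beta$. He adds the indices of a finite subcover to $I$.

Now let $\omega\in\bigcap W_\nu$. Let $I$ and $Z_0$ denote the final lists, and let $Z$ be the closure of $Z_0$. By (a), every $\omega_i$ lies in the subspace $Z$.

Take any $\pi\in\Pi(\bar\omega)$. For each $k$, let $\beta$ be the least ordinal with $(k,\beta)\in I$ and $\pi\in H_{k\beta}$, and put $p^k=p_{k\beta}$. For $z\in Z_0$ with $\|z\|\le1$, the task $(k,\beta,z)$ was carried out. By the minimality of $\beta$, $\pi$ is not in the corresponding set (2), so $(\pi-p^k)(z)<2/k$. Consequently
$$|(\pi-p^k)(z)|\le(2/k)\|z\|\qquad(z\in Z).$$
By (b), $\|p^k-p^l\|\le2/k+2/l$. Hence $p^k$ converges to some $p\in D$, and $p=\pi$ on $Z$. In particular, $p(\omega_i)=\pi(\omega_i)$.

Finally, let $\psi_r'$ be defined like $\psi_r$, but using only minorants with $z\in Z$. By (c), these two Lipschitz functions agree at every listed point, and hence at $p$. Therefore
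$$\psi_r(p)=\psi_r'(p)=\psi'_r(\pi)\le\psi(\pi).$$
Letting $r\to\infty$ gives $\psi(p)\le\psi(\pi)$. The Banach–Mazur theorem completes the proof. ∥

The following special case is the simultaneous variational principle mentioned in the introduction.

**Corollary 1.** *Let $D$ have the RNP. Let $\mathcal C$ be a family of bounded, convex, lower semicontinuous functions on $D$ that is a countable union of sets totally bounded in the supremum norm. Then for a residual set of $w\in X$, all the functions $p\mapsto p(w)+c(p)$, $c\in\mathcal C$, attain their minima on $D$.*

*Proof.* We may assume $\mathcal C$ is totally bounded. The function $v_c(w)=\inf_{p\in D}[p(w)+c(p)]$ is concave and Lipschitz, so it has supergradients in $X^*$ everywhere. Each supergradient satisfies $\pi(z)\ge\inf_Dp(z)$ for all $z$, and hence lies in $K$. Let $\Pi(w)$ be the set of all supergradients at $w$ of all the $v_c$.

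Given $w$ and $\delta$, total boundedness yields a finite $F\subset D$ containing, for each $c$, a point $q$ with $q(w)+c(q)\le v_c(w)+\delta$. If $\pi$ is a supergradient of $v_c$ at $w'$, then
$$\pi(w'-w)\le v_c(w')-v_c(w)\le q(w'-w)+\delta.$$
Thus (M) holds.

Let $\psi_c(\pi)=\sup_{z\in X}[v_c(z)-\pi(z)]$. Then $\psi_c=c$ on $D$, and $\psi_c\le\psi_{c'}+\|c-c'\|_\infty$. Apply Theorem 1 with $N=1$ to the functions $\psi_c$, for $c$ in a countable dense subset of $\mathcal C$. The resulting inequalities extend to every $c\in\mathcal C$. For $w$ in the residual set and a supergradient $\pi$ of $v_c$ at $w$, we obtain $p\in D$ with
$$c(p)\le\psi_c(\pi)=v_c(w)-\pi(w)=v_c(w)-p(w).\qquad\|$$

**Remark.** The minima cannot all be made unique, as $D=[-1,1]$ and $c(p)=tp$, $t\in\mathbb R$, show. For another use of the corollary, let $P$ be infinite dimensional with the RNP, let $D$ be its unit ball, and let $\mathcal C$ be a finite dimensional space of norm-attaining functionals. We obtain $w\notin\mathcal C$ such that $\mathcal C+\mathbb Rw$ is again such a space. By induction, the norm-attaining functionals on $P$ contain an infinite dimensional subspace. In a general Banach space they need not contain a plane [18].

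## 3. The Second Welfare Theorem

An economy in $X$ consists of consumers $(X_i,u_i)$, $i=1,\dots,m$, and production sets $Y_j$, $j=1,\dots,n$. Put $Y=\sum Y_j$. We assume throughout:

**(A1)** Each $X_i$ is nonempty, convex and weak\* closed. Each $u_i:X_i\to\mathbb R$ is locally nonsatiated for the norm, and the sets $\{u_i\ge r\}$ are convex and weak\* closed.

**(A2)** $Y$ is convex and weak\* closed, and has a norm-interior point $-e$.

**(A3)** For every $w\in X$, the set $\{x\in\prod X_i:\sum x_i\in w+Y\}$ is bounded.

By [15, Theorem 2], the interior point in (A2) exists under free disposal and bounded marginal rates of substitution. Fix $e$, and let
$$D=\{p\in P:\ p(y+e)\le1\text{ for all }y\in Y\},\qquad\varrho(z)=\sup_{p\in D}p(z).$$
The set $D$ is closed, convex and bounded, say by $R$. By the bipolar theorem, $Y+e=\{\varrho\le1\}$, and the weak\* closure $K$ of $D$ is the polar of $Y+e$ in $X^*$.

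An *allocation for $w$* is a pair $(x,y)\in\prod X_i\times\prod Y_j$ with $\sum x_i=w+\sum y_j$. A nonzero $\pi\in X^*$ *supports* it if, for all $i$ and $j$,
$$\pi(x_i')\ge\pi(x_i)\ \text{ whenever }u_i(x_i')\ge u_i(x_i),\qquad\pi(y_j')\le\pi(y_j)\ \text{ for all }y_j'\in Y_j.$$
Given individual endowments $\omega_i$ with sum $w$, and profit shares $\theta_{ij}$, a supported allocation is a *quasi-equilibrium* if $\pi(x_i)=\pi(\omega_i)+\sum_j\theta_{ij}\pi(y_j)$ for all $i$.

Every Pareto optimal allocation is supported by some $\pi\in X^*$. This is Debreu's argument [7]: separate the sum of the strictly preferred sets from $w+Y$, which has an interior point, and use local nonsatiation.

**Theorem 2.** *Assume (A1)–(A3), and suppose that $D$ has the RNP.*

(i) *For a residual set of aggregate endowments $w\in X$, every Pareto optimal allocation for $w$ is supported by a price in $P$.*

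(ii) *For a residual set of $(\omega_1,\dots,\omega_m)\in X^m$, any allocation for $\sum\omega_i$ that is supported by some $\pi\in X^*$ is also supported by a $p\in P$ that agrees with $\pi$ at every $x_i$, $y_j$ and $\omega_i$. In particular, $P$ and $X^*$ give the same quasi-equilibrium allocations.*

*If $P$ is a Banach lattice with order continuous norm and $Y-X_+\subset Y$, both statements also hold with endowments ranging over $X_+$ in place of $X$.*

*Proof.* After an increasing transformation, we may assume $0\le u_i\le1$. If $\pi$ supports $(x,y)$, then $\pi(\sum y_j+e)=\sup\pi(Y+e)>0$. Normalize this number to be $1$, so that $\pi\in K$. Let $\Pi(w)$ be the set of all normalized prices that support some allocation for $w$. We first verify (M).

Fix $w$ and $\delta$. Put $z(x)=\sum x_i-w+e$ and $t=1+R$, and let
$$A=\{x\in\textstyle\prod X_i:\ \varrho(z(x))\le t\}.$$
This set is convex and weak\* closed. It contains the consumption part of every allocation for any $w'$ with $\|w'-w\|\le1$. If it is empty, there is nothing to verify.

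To see that $A$ is bounded, fix $x^0\in\prod X_i$. For $x\in A$, the coordinates of $(1-1/t)x^0+x/t$ have their sum in $w''+Y$, where
$$w''=(1-1/t)\textstyle\sum x_i^0+(w-e)/t+e.$$
So $A$ is bounded by (A3), and is therefore weak\* compact.

For $U\in\mathbb R^m$, let $A(U)=\{x\in A:u_i(x_i)\ge U_i\text{ for all }i\}$. These sets are convex and weak\* compact, and $A(U)=\bigcap_{\eta>0}A(U-\eta\mathbf 1)$. Hence $\mathcal U=\{U\in[0,1]^m:A(U)\ne\emptyset\}$ is compact.

Fix $U\in\mathcal U$, and let $\gamma_U$ be the minimum of $\varrho(z(x))$ over $A(U)$. By the minimax theorem, there is $q_U\in D$ with $q_U(z(x))>\gamma_U-\delta/2$ on $A(U)$. By local nonsatiation and the continuity of $\varrho$, there is $x^U\in\prod X_i$ with $\varrho(z(x^U))<\gamma_U+\delta/2$ and $u_i(x^U_i)>U_i$ for all $i$. Using compactness again, choose $\eta_U>0$ such that
$$q_U(z(x))>\gamma_U-\delta/2\ \text{ on }A(U-\eta_U\mathbf 1),\qquad u_i(x_i^U)\ge U_i+\eta_U\ \text{ for all }i.$$
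Finitely many of the cubes $\{U':\|U'-U\|_\infty<\eta_U\}$ cover $\mathcal U$. Let $F$ consist of the corresponding $q_U$.

Suppose $\|w'-w\|\le1$ and $\pi\in\Pi(w')$ supports the allocation $(x,y)$ for $w'$. The utility vector of $x$ lies in one of these cubes, with center $U$, say. Then $x\in A(U-\eta_U\mathbf 1)$, and $u_i(x^U_i)\ge u_i(x_i)$ for all $i$. Therefore
$$\pi(z(x))\le\pi(z(x^U))\le\varrho(z(x^U))<\gamma_U+\delta/2<q_U(z(x))+\delta.$$
Now $z(x)=(\sum y_j+e)+(w'-w)$, and $q_U(\sum y_j+e)\le1=\pi(\sum y_j+e)$. It follows that $(\pi-q_U)(w'-w)<\delta$, which proves (M).

Let $\Psi$ consist of the functions
$$\pm\pi(e),\qquad\sup\pi(Y_j),\qquad-\inf\{\pi(x_i'):u_i(x_i')\ge r\},$$
where $r$ runs over the rationals for which the last set is nonempty. Apply Theorem 1, with $N=1$ for (i) and $N=m$ for (ii). Let $\omega$ be in the residual set, let a normalized $\pi$ support an allocation $(x,y)$ for $\bar\omega$, and let $p\in D$ be given by that theorem.

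If $u_i(x_i')>u_i(x_i)$, choose a rational $r$ between these numbers. Then
$$p(x_i')\ge\inf p(\{u_i\ge r\})\ge\inf\pi(\{u_i\ge r\})\ge\pi(x_i).$$
By local nonsatiation, $p(x_i')\ge\pi(x_i)$ also holds when $u_i(x_i')=u_i(x_i)$. Likewise, $p(y_j')\le\sup\pi(Y_j)=\pi(y_j)$ for all $y_j'\in Y_j$.

In particular, $p(x_i)\ge\pi(x_i)$ and $p(y_j)\le\pi(y_j)$. Since $p$ and $\pi$ agree at $\bar\omega=\sum x_i-\sum y_j$, all these inequalities are equalities. Finally, $p(e)=\pi(e)$ gives $p(\sum y_j+e)=1$, so $p\ne0$. Thus $p$ supports $(x,y)$. ∥

**Remark.** Existence theorems based on interiority, such as those of [3], [9] and [20], give prices in $X^*$ when the interior is taken in the norm. For economies covered by Theorem 2, part (ii) converts any such quasi-equilibrium, at a generic endowment, into one with prices in $P$ and the same allocation and incomes.

In $\ell^\infty$ more is true. Neither Mackey lower semicontinuity of preferences nor the exclusion assumption is required.

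**Corollary 2.** *Let $X=\ell^\infty$ and $P=\ell^1$. Assume (A1)–(A3) and $Y-X_+\subset Y$. For a residual set of aggregate endowments in $\ell^\infty$, or in $\ell^\infty_+$, every supporting price of every allocation belongs to $\ell^1$. Hence, however such an endowment is distributed, every quasi-equilibrium price belongs to $\ell^1$.*

*Proof.* The set $D$ has the RNP because $\ell^1$ is a separable dual. In the preceding proof take $N=1$, and add to $\Psi$ the evaluations, with both signs, at the unit vectors and at $(1,1,\dots)$. Then $p$ and $\pi$ agree at these vectors. Free disposal gives $\pi\ge0$. So for every $x\in\ell^\infty$,
$$\Big|\pi(x)-\sum_{t\le T}p_tx_t\Big|\le\|x\|\,\pi(1_{\{t>T\}})=\|x\|\sum_{t>T}p_t\longrightarrow0.$$
Thus $\pi=p$. ∥

Under constant returns to scale, Theorem 2 has a converse. Call an aggregate endowment *regular* if every Pareto optimal allocation for it is supported by a price in $P$.

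**Theorem 3.** *Let $Y\ne X$ be a cone satisfying (A2). Consider all economies with aggregate production set $Y$ that satisfy (A1) and (A3).*

(i) *Every endowment is regular in every such economy if and only if $D$ is weakly compact.*

(ii) *The regular endowments are residual in $X$ in every such economy if and only if $D$ has the RNP.*

*If $D$ lacks the RNP, there is such an economy, with one consumer and a concave Lipschitz utility, in which optima exist for every endowment in the open unit ball, but for a residual subset of that ball no optimum is supported by a price in $P$.*

*Proof.* If $D$ is weakly compact, then $K=D$ and every supporting price is in $P$. Sufficiency in (ii) is Theorem 2.

For necessity, note that $D=\{p\in P:p\le0\text{ on }Y,\ p(e)\le1\}$, and that $p(e)>0$ for nonzero $p\in D$. Since $Y\ne X$, there is $p_0\in D$ with $p_0(e)=1$. Given a nonempty closed convex $C_0\subset D$, put $C=(C_0+p_0)/2\subset D$. With $B$ the closed unit ball of $X$, consider the single firm $Y$ and the single consumer
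$$X_1=B+\mathbb R_+e,\qquad u(x)=\inf_{q\in C}q(x).$$
Since $u(x+te)\ge u(x)+t/2$ for $t\ge0$, (A1) holds. Since $p_0\le p_0(w)$ on $w+Y$, (A3) holds.

Let $\|w\|<1$. The allocation $(w,0)$ is optimal, because $u(w+y)\le u(w)$ for $y\in Y$. Suppose $p\in P$ supports some optimum $(x,y)$. We show that the infimum defining $u(w)$ is then attained.

We have $u(x)=u(w)$ and $p(x)=p(w)+p(y)\ge p(w)$. So $w$ minimizes $p$ on $\{x'\in X_1:u(x')\ge u(w)\}$. Slater's condition holds, $w$ is interior to $X_1$, and $p\ne0$. The Lagrange multiplier rule therefore shows that a positive multiple $q$ of $p$ is a supergradient at $w$ of $u$, regarded as a function on $X$. By homogeneity, $q\ge u$ on $X$ and $q(w)=u(w)$. As $q\in P$, the separation theorem gives $q\in C$, as required.

If $D$ is not weakly compact, take $C_0=D$. James' theorem [13] says that a closed bounded convex set on which every continuous linear functional attains its infimum is weakly compact. Hence some $w$ with $\|w\|<1$ is not regular.

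If $D$ lacks the RNP, choose a separable $C_0$ such that, for some $r>0$, every slice of $C$ has diameter greater than $4r$. It remains to show that the $w$ attaining their infimum on $C$ form a first category set. This is the Bourgain–Stegall argument (see [4], [5]), which we recall.

Cover $C$ by countably many sets $C_k=\{q\in C:\|q-q_k\|\le r\}$, with $q_k\in C$. Every such $w$ lies in one of the closed sets
$$E_k=\{w:\ \inf\nolimits_{C_k}q(w)=\inf\nolimits_Cq(w)\}.$$
Given $w\in E_k$ and $t>0$, there is $q'\in C$ with $q'(w)<\inf_Cq(w)+tr$ and $\|q'-q_k\|>2r$. Choose a unit vector $h\in X$ with $(q_k-q')(h)>2r$. Then
$$\inf_{C_k}q(w+th)\ge\inf_Cq(w)+t\big(q_k(h)-r\big)>q'(w+th),$$
so $w+th\notin E_k$. Thus each $E_k$ is nowhere dense. ∥

**Remark.** It follows that the conclusion of Theorem 2(i) holds for all economies in $X$ satisfying (A1)–(A3) if and only if the space $P$ has the RNP. Indeed, if $P$ lacks it and $\|e\|=1$, so does $C=\{p:p(e)=1,\ \|p\|\le3\}$, which contains a ball of a hyperplane. The cone $Y=\{y:p(y)\le0\text{ for all }p\in C\}$ then satisfies (A2) and has $D\supset C$. For an individual production set that is not a cone, we make no claim of necessity.

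## 4. The Examples of Khan and Peck

Each of the three counterexamples in [15] is a weak\* closed convex cone with free disposal, bounded marginal rates of substitution and an empty weak\* interior. We now show that they behave in three different ways.

**Example 1.** Let $X=\ell^1$, $P=c_0$, and
$$Y=\{y:\ y_1\le0,\ \ y_1+y_t\le0\ \ (t\ge2)\}.$$

**Claim.** In every economy with this technology that satisfies (A1) and (A3), all endowments are regular.

*Proof.* Take $e=(1,0,0,\dots)$. Testing against the negative unit vectors and the plans $(-1,1,\dots,1,0,\dots)$ gives one inclusion in
$$D=\Big\{p\ge0:\ \sum_{t\ge2}p_t\le p_1\le1\Big\},\tag{3}$$
and the other is immediate. This set is closed and convex in $c_0$ and bounded in $\ell^2$. It is therefore weakly compact in $c_0$, and Theorem 3(i) applies. ∥

Thus $Y$ has an interior point for the Mackey topology, although it has none for the weak\* topology.

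**Example 2.** Let $X=\ell^\infty$ and $P=\ell^1$, and define $Y$ by the same inequalities.

**Claim.** In every economy with this technology that satisfies (A1) and (A3), the regular endowments are residual. Irregular endowments can occur, even with the consumption set $\ell^\infty_+$.

*Proof.* The set $D$ is again given by (3). In $\ell^1$ it has the RNP but is not weakly compact, and Theorem 2 gives the first assertion.

For the second, take one consumer with consumption set $\ell^\infty_+$ and $u(x)=x_1+\inf_{t\ge2}x_t$. Assumptions (A1) and (A3) hold. Let $w_t=1+1/t$. The allocation $(w,0)$ is optimal. Suppose $p\in\ell^1$ supports it, so that $p\ge0$. For $t\ge2$, lowering $w_t$ to $1$ leaves utility unchanged, and hence $p_t=0$. Adding $(-1,1,1,\dots)$ to $w$ also leaves utility unchanged, and hence $p_1=0$. This contradicts $p\neq0$. ∥

**Example 3.** Let $P=C[0,1]$, let $X=\mathcal M$ be the space of signed Borel measures on $[0,1]$, and let
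$$Y=\Big\{y:\ \int f\,dy\le0\ \text{ whenever }f\in P,\ 0\le f\le1=f(1)\Big\}.$$

**Claim.** The set $D$ lacks the RNP. Moreover, there is a consumer with consumption set $\mathcal M_+$ and a linear utility for whom the regular endowments are of the first category in $\mathcal M_+$.

*Proof.* With $e$ the Dirac measure at $1$, we have $D=\{f:0\le f\le f(1)\le1\}$. Choose nonnegative continuous functions $\varphi_0,\varphi_1,\dots$ of norm one, with disjoint supports and $\varphi_0(1)=1$. The set
$$\Big\{\varphi_0+\sum_{k\ge1}t_k\varphi_k:\ (t_k)\in c_0,\ 0\le t_k\le1\Big\}$$
is a closed convex subset of $D$, and each of its slices has diameter one. So $D$ lacks the RNP.

On $\mathcal M_+$ let
$$u(x)=x(\{1\})=\inf\Big\{\int f\,dx:\ 0\le f\le1=f(1)\Big\}.$$
Then (A1) holds, and the choice $f\equiv1$ gives (A3). For every $w\ge0$, the allocation $(w,0)$ is optimal. If $f\in P$ supports it, then $f\ge0$ and $f(1)>0$. The bundle $w(\{1\})e$ is indifferent to $w$, so $\int_{[0,1)}f\,dw=0$. By the continuity of $f$, the measure $w$ vanishes on $(1-1/k,1)$ for some $k$. For each $k$, the measures with this property form a closed nowhere dense subset of $\mathcal M_+$. ∥
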